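# Hypothetico-Deductive Inference Is Complete for First-Order Problems

Claude

*Autonomous unpublished manuscript*

Martin and Osherson [12] treat inquiry as a game. A scientist is shown the observable facts about an unknown countable structure and must eventually settle on the right answer to a question about it. When the answers are finitely many sentences over a background theory, they give a syntactic test for solvability. They also show that machines then do as well as anyone, provided the theory is recursively enumerable (*r.e.*) and the set of possible observations is recursive. With infinitely many answers, their general solution must be supplied with "tip-offs" designed for the problem at hand. It is left open what it takes to find them.

We show that one familiar recipe is enough. Deduce predictions from each hypothesis, count how far down its list the data have borne them out, subtract a fixed penalty, and accept the hypothesis that comes out ahead. If each answer is a countable union of elementary classes, *this recipe solves every solvable problem as soon as the penalties grow fast enough.*

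More is true when the answers are uniformly *r.e.* theories and the set of observations is recursive. Any oracle that supports a successful scientist then computes a sufficient rate of growth. So a growth rate is the only noncomputable information that such problems ever require, and we determine exactly which requirements occur. A hyperarithmetic rate always suffices, and every hyperarithmetic set is needed for some problem.

Here is the plan. Section 1 recalls the paradigm and Section 2 defines the method. Its completeness is the subject of Section 3. Section 4 gives two applications, to partitions of an elementary class and to theoretical vocabulary. Readers interested mainly in computation can go directly from Section 3 to Section 5. The proofs are collected in Section 6.

## 1. Logical setting

### 1.1. The paradigm

We use the framework of [12]. The language $\mathcal L$ is countable and first-order, with identity, variables $v_0,v_1,\dots$, and decidable nonlogical vocabulary **Sym**. The set **Obs** of possible observations is a nonempty set of formulas closed under substitution of variables for free variables. Formulas that differ only in their bound variables are identified, and substitution avoids capture. The leading example of **Obs** is $\mathcal L_{basic}$, the atomic formulas and their negations. Structures are countable, and $MOD(\Gamma)$ is the class of structures in which $\Gamma$ is satisfiable.

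A *full assignment* $h$ maps the variables onto the domain of a structure $\mathcal S$. An *environment* for $\mathcal S$ and $h$ is an infinite sequence that lists exactly the members of **Obs** true under $h$, with pauses $\sharp$ allowed. Its initial segment of length $k$ is $e[k]$, and $SEQ$ is the set of all such segments. The set of formulas in $\sigma$ is $content(\sigma)$, their conjunction is $\bigwedge\sigma$, and their free variables make up $Var(\sigma)$.

A *problem* $\mathbf P$ is a nonempty collection of disjoint nonempty classes of structures, its *cells*. A *scientist* is a partial map from $SEQ$ to classes of structures. Scientist $\Psi$ *solves* $\mathbf P$ if for every cell $P$ and every environment $e$ for a member of $P$, we have $\emptyset\ne\Psi(e[k])\subseteq P$ for cofinitely many $k$.

We need the locking lemma [12, Lemma (29)].

**(1) Lemma:** Suppose that $\Psi$ solves $\mathbf P$ and $\mathcal S\in P\in\mathbf P$. There are $\sigma\in SEQ$ and an assignment $a$ into $\mathcal S$, with finite domain $V\supseteq Var(\sigma)$, such that $\mathcal S\models\bigwedge\sigma[a]$ and the following holds. If $\tau\in SEQ$ and $\mathcal S\models\exists\bar y\bigwedge(\sigma*\tau)[a]$, where $\bar y$ lists $Var(\tau)-V$, then $\emptyset\neq\Psi(\sigma*\tau)\subseteq P$.

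### 1.2. First-order problems

**(2) Definition:** A *presentation* of $\mathbf P$ is a finite or infinite list $T_0,T_1,\dots$ of consistent sets of sentences, called *hypotheses*, such that each $MOD(T_j)$ lies within a cell and each cell is a union of such classes. Two hypotheses are *rivals* if they lie in different cells. The presentation is *plain* if $T_i$ and $T_j$ are rivals whenever $i\neq j$. A problem with a presentation is *first-order*.

Every countable problem with elementary cells is first-order. So is every solvable partition of an elementary class, however its cells were described [12, Lemma (25), Proposition (67)].

## 2. The method

### 2.1. Predictions

A prediction says that if certain things are observed, then certain other things can be found.

**(3) Definition:**

(a) A *report* is a formula $\exists\bar y\bigwedge D$ with $D\subseteq\mathbf{Obs}$ finite. It is *witnessed* in $\sigma$ if some substitution of variables for $\bar y$ turns $D$ into a subset of $content(\sigma)$.

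(b) A *prediction* is a formula $\bigwedge Y\to\rho_1\vee\dots\vee\rho_m$, where $Y\subseteq\mathbf{Obs}$ is finite and the $\rho_l$ are reports. It is *outstanding* at $\sigma$ if $Y\subseteq content(\sigma)$ and no $\rho_l$ is witnessed in $\sigma$.

(c) The *predictions of* a theory $T$ are those that $T$ implies. A structure *obeys* a prediction if it satisfies its universal closure.

Empty conjunctions are true, empty disjunctions are false, and $\bar y$ may be empty. An outstanding prediction need not be refuted, since its witness may yet arrive.

### 2.2. Scores

For each theory we fix an infinite list of all its predictions, with repetitions allowed. Any listing will do.

**(4) Definition:** The *score* $c(T,\sigma)$ is the largest $n\le length(\sigma)$ such that none of the first $n$ predictions of $T$ is outstanding at $\sigma$.

The score of a hypothesis makes no reference to its competitors.

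**(5) Lemma:** Let $e$ be an environment for $\mathcal S$. If $\mathcal S$ obeys every prediction of $T$, then $c(T,e[k])\to\infty$. Otherwise $c(T,e[k])$ is bounded.

**(6) Example:** Let $\mathbf{Obs}=\mathcal L_{basic}$. As in [12, Example (11)], let $T_0$ say that $R$ is a total order with a least point and no greatest, and let $T_1$ say the reverse. For each $n$, $T_0$ predicts $\exists y\,\neg Ryv_n$. In a model of $T_1$ this prediction stays outstanding when $v_n$ names the greatest point. So the score of $T_0$ stalls while that of $T_1$ climbs, although the data contradict neither.

### 2.3. Penalties

With infinitely many hypotheses, a new false one may pull ahead each time an old one stalls. We therefore give them handicaps. A *penalty* is any function $g:N\to N$.

**(7) Definition:** Given a presentation and a penalty $g$, the scientist $\Psi_g$ responds to $\sigma$ with $MOD(T_j)$, where $j$ is the least index that maximizes
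$$c(T_j,\sigma)-g(j)$$
among the indices $j\le length(\sigma)$.¹

> ¹ For two hypotheses and no penalty, this is a version of the universal machine of Osherson, Stob and Weinstein [15]. Subtracting a penalty is borrowed from structural risk minimization [19]. Other complete architectures appear in [8] and [11, Ch. 4]. They are supplied with refutable hypotheses or initial beliefs chosen to fit the problem.

## 3. Characterization

Write $f\le^*g$ if $f(j)\le g(j)$ for cofinitely many $j$. Call $g$ an *eventual bound* for a set $A$ of functions if $f\le^*g$ for all $f\in A$. The functions that matter to us measure how good a wrong answer can ever look.

**(8) Definition:** Let $e$ be an environment for a model of $T_i$. The *record* of $(i,e)$ is the function $r:N\to N\cup\{\infty\}$ with
$$r(j)=\sup_k c(T_j,e[k])$$
when $T_j$ is a rival of $T_i$, and $r(j)=0$ for all other $j$. A penalty is *adequate* if all records take finite values and it is an eventual bound for them.

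We also use a version of the tip-offs of [12].

**(9) Definition:** A *signal* is a set $Y\cup\{\neg\rho\mid\rho\in\Delta\}$ with finitely many free variables in all, where $Y\subseteq\mathbf{Obs}$ is finite and $\Delta$ is a set of reports. A presentation *has signals* if countably many signals can be attached to each index $i$ so that:

(a) for every model $\mathcal S$ of $T_i$ and full assignment $h$, some signal attached to $i$ is true in $\mathcal S$ under $h$;

(b) no signal attached to $i$ is consistent with a rival of $T_i$.

**(10) Theorem:** Let $\mathbf P$ be a first-order problem with a given presentation. The following are equivalent.

(a) $\mathbf P$ is solvable.

(b) The presentation has signals.

(c) There is an adequate penalty.

(d) There is $f$ such that $\Psi_g$ solves $\mathbf P$ for every $g\ge^*f$.

Moreover, $\Psi_g$ solves $\mathbf P$ whenever $g$ is adequate.

The equivalence of (a) and (b) is essentially [12, Theorem (42)]. The new point is that the scientist need not know the signals. Compactness converts each signal into a numerical bound on the scores of all rivals, and only the bounds are used.

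For finite lists, even the bounds are unnecessary.

**(11) Corollary:** A problem with a finite presentation is solvable iff no model of a hypothesis obeys all the predictions of a rival. In that case $\Psi_g$ solves it with $g=0$.

## 4. Special problems

### 4.1. Partitions of an elementary class

Proposition (67) of [12] shows that the cells of a solvable partition of $MOD(T)$ are distinguished by first-order sentences. It does not say that the truth of those sentences can itself be discovered. Call $\theta$ a *test* over $T$ if
$$\{MOD(T\cup\{\theta\}),\ MOD(T\cup\{\neg\theta\})\}$$
is a solvable problem. Call a problem *pairwise solvable* if any two of its cells form a solvable problem.

**(12) Theorem:** Let $\mathbf P$ partition $MOD(T)$ into countably many elementary classes. Then $\mathbf P$ is pairwise solvable iff every cell has the form $MOD(T\cup\Theta)$ for a set $\Theta$ of tests over $T$.

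In particular, the answer to a solvable question of this kind is fixed by the answers to solvable yes/no questions.² The proof uses Sierpiński's theorem on partitions of a continuum. A continuum is also what goes wrong when a cell is not elementary.

**(13) Example:** With $\mathbf{Obs}=\mathcal L_{basic}$ and suitable **Sym**, there is a theory $T$ over which no sentence is a test, although $MOD(T)$ has a solvable partition into two cells, one of them elementary.

> ² Tests need not be Boolean combinations of existential sentences, contrary to (63) and (64) of [12]. The structures of Example (6) are all infinite total orders, so they agree on existential sentences. We use neither of those two statements.

### 4.2. Theoretical vocabulary

Craig's theorem [4] shows that theoretical terms are not needed to axiomatize observational consequences. Hempel [6] suggested that they might still be needed for induction. The question has an exact answer here. Call a sentence *observational* if it is built from **Obs** by connectives and quantifiers.

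**(14) Definition:** Let $\mathbf P$ be presented by $T_0,T_1,\dots$. A *variant* of $\mathbf P$ is a problem presented by $T'_0,T'_1,\dots$, possibly in a larger countable vocabulary but with the same **Obs**, such that each $T'_j$ implies the same observational sentences as $T_j$, and the same pairs of indices are rivals.

**(15) Theorem:** The following are equivalent for a presented problem $\mathbf P$.

(a) Some variant of $\mathbf P$ is solvable.

(b) Countably many signals can be attached to each $i$ so that (9)b holds and every completion of $T_i$ is consistent with one of them.

(c) Some variant whose only new symbols are individual constants is solvable.

If the presentation is finite, these conditions hold iff $\mathbf P$ itself is solvable.

So theoretical terms never affect solvability for finitely many hypotheses. For infinitely many, names can do whatever new predicates and functions can.

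The theorem also repairs the converse of [12, Proposition (67)]. For a partition of $MOD(T)$, condition (b) says that each cell is a countable union of classes $MOD(T\cup X)$, where $X$ consists of the existential closures of the finite conjunctions from a single signal. The proof of that proposition produces cells of this shape. What the shape characterizes is solvability after constants are added, and the constants are sometimes needed.

**(16) Example:** Let **Sym** consist of a unary function symbol $s$ and a constant $d$. Let **Obs** be the basic formulas that omit $d$. The *orbit* of $x$ is $\{x,sx,ssx,\dots\}$. Ask for the supremum of the sizes of orbits, with answers $1,2,\dots,\infty$. This problem is unsolvable. It becomes solvable under the axioms saying that no orbit is larger than that of $d$. Yet those axioms imply no observational sentences except the valid ones.³

> ³ That a theory can exclude observational structures which its observational consequences allow is familiar from work on Ramsey eliminability [3]. For a probabilistic treatment of Hempel's question, see [14].

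## 5. Computability

### 5.1. Scientists and growth rates

Corollary (84) of [12] gives a solvable problem that no computable scientist solves. It is obtained by counting, and its answers need not be effectively listed. We ask what happens when they are.

**(17) Definition:** A problem is *effective* if **Obs** is recursive and the problem comes with a plain presentation given by a computable list $n_0,n_1,\dots$ of *r.e.* indices. The predictions of an *r.e.* theory are listed by a fixed algorithm from its index.

We relativize [12, Definition (81)] to an oracle $Z$. Scientist $\Psi$ is *$Z$-computable* if there is a partial $Z$-computable $\psi$ such that, whenever $\Psi(\sigma)$ is defined, $\psi(\sigma)$ indexes a $Z$-*r.e.* set $W$ of formulas with $\Psi(\sigma)=MOD(W)$. We say that $Z$ *solves* a problem if some $Z$-computable scientist does.

**(18) Theorem:** An oracle solves an effective problem iff it computes an adequate penalty.

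The method is thus complete at every level of computational power. In particular, a computably solvable effective problem is solved by $\Psi_g$ with computable $g$. For finite problems $g=0$ works, which recovers [12, Theorem (87)].

### 5.2. Which growth rates are needed

The records of a solvable effective problem form a $\Sigma^1_1$ set of functions. Conversely, the task of bounding any such set is equivalent to an inductive problem.

**(19) Theorem:** Let **Sym** be the vocabulary of arithmetic plus unary predicates $X$ and $H$, and let **Obs** be the basic formulas that omit $H$. For every nonempty $\Sigma^1_1$ set $A\subseteq N^N$ there is an effective problem $\mathbf P_A$, each cell defined by one sentence, such that for all $Z$:
$$Z\text{ solves }\mathbf P_A\iff Z\text{ computes an eventual bound for }A.$$
If $A$ is arithmetical, $H$ can be dropped, so that $\mathbf{Obs}=\mathcal L_{basic}$.

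Together, (18) and (19) classify the computational difficulty of effective problems. The possible classes of solving oracles are exactly the classes of oracles that compute an eventual bound for a nonempty $\Sigma^1_1$ set. To draw consequences we use a theorem of Kechris [7].

**(20) Fact:** A $\Sigma^1_1$ subset of $N^N$ that has an eventual bound has a hyperarithmetic one.

**(21) Corollary:** Let **Sym** be arbitrary and **Obs** recursive.

(a) Every solvable effective problem is solved by $\Psi_g$ for some hyperarithmetic $g$.

(b) If each total $Z$-computable function is eventually bounded by a computable one, then every effective problem that $Z$ solves is computably solvable.

(c) There is a single integer-valued function $C(n,\sigma)$ with the following property. Take any solvable effective problem, with indices $n_0,n_1,\dots$, and any environment $e$ for its $i$th cell. Then for cofinitely many $k$,
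$$C(n_i,e[k])>C(n_j,e[k])\quad\text{for all }j\neq i.$$

The function in (c) is a degree of confirmation. It depends only on the hypothesis, given by its index, and on the evidence. Accepting the best confirmed answer solves every effective problem that can be solved at all. The next result gives the price.

**(22) Corollary:** Let **Sym** be the vocabulary of arithmetic plus one unary predicate, and let $\mathbf{Obs}=\mathcal L_{basic}$.

(a) An oracle solves all solvable effective problems iff it computes every hyperarithmetic set. In particular, any $C$ as in (21)c computes every hyperarithmetic set.

(b) Solvability of effective problems is $\Pi^1_1$-complete.

(c) Some effective problem is solved by exactly the high oracles, those with $Z'\geq_T\emptyset''$.⁴

It does not help to require that the cells exhaust the models of a background theory.

**(23) Proposition:** Let **Sym** and **Obs** be as in (22). For every hyperarithmetic set $E$ there is a solvable effective problem that partitions the models of a finite theory and is solved only by oracles that compute $E$.

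> ⁴ Compare Adleman and Blum [1], where high oracles suffice to identify all recursive functions, and Bazhenov, Fokina and San Mauro [2], who bound the oracles needed to identify a structure from a countable family. Stephan [18] studies oracles for classifying binary sequences and finds $\Pi^1_1$-complete index sets there. Louveau's separation theorem [9] offers another route to some hyperarithmetic scientist, though not to Theorem (18). The link between fast growth and hyperarithmetic sets is classical [17].

## 6. Proofs

### 6.1. Proof of Lemma (5)

Let $e$ be for $\mathcal S$ and $h$. A witnessed report is true under $h$. Conversely, a true report is eventually witnessed, because $h$ names every individual and **Obs** is closed under substitution. So a prediction true under $h$ is outstanding at only finitely many stages. A false one is outstanding from the moment its antecedent has appeared.

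If $\mathcal S$ obeys all predictions of $T$, it follows that the score eventually stays above any given number. Suppose instead that $\mathcal S$ disobeys one. Since $h$ is onto, some substitution instance of it is false under $h$. That instance is also a prediction of $T$, and its position in the list bounds the score at all but finitely many stages. ■

### 6.2. Proof of Theorem (10) and Corollary (11)

*(a) implies (b).* Let $\Psi$ solve $\mathbf P$. Say that a finite sequence $\gamma$ *rejects* $i$ if $\Psi(\gamma)$ is defined and disjoint from the cell of $T_i$. We use only two properties of rejection.

**(24)** If $\Psi(\gamma)$ is a nonempty subset of the cell of $T_i$, then $\gamma$ does not reject $i$. If it is a nonempty subset of another cell, then $\gamma$ rejects $i$.

Let $\sigma$ and $\tau$ range over finite sequences from $\mathbf{Obs}\cup\{\sharp\}$. For finite $V\supseteq Var(\sigma)$, put
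$$\pi(i,\sigma,V)=content(\sigma)\cup\Big\{\neg\exists\bar y\bigwedge\tau\ \Big|\ \sigma*\tau\text{ rejects }i\Big\},$$
where $\bar y$ lists $Var(\tau)-V$. Attach to $i$ every result of substituting variables for the members of $V$ in such a set. This gives countably many signals.

For (9)a, let $\mathcal S\models T_i$ and let $h$ be full. Take $\sigma,a,V$ from Lemma (1). If $\mathcal S\models\exists\bar y\bigwedge\tau[a]$, then $\mathcal S\models\exists\bar y\bigwedge(\sigma*\tau)[a]$, since $\bar y$ is disjoint from $V$. By (1) and (24), $\sigma*\tau$ does not reject $i$. Hence $a$ satisfies $\pi(i,\sigma,V)$. Replace each $v\in V$ by a variable that $h$ sends to $a(v)$. The resulting signal is true under $h$.

For (9)b, suppose that a signal attached to $i$ is satisfiable in a model $\mathcal U$ of a rival. Then the corresponding $\pi(i,\sigma,V)$ is satisfied in $\mathcal U$ by an assignment on $V$. Extend it to a full assignment $h$, and extend $\sigma$ to an environment for $\mathcal U$ and $h$. Since $\Psi$ succeeds there, some initial segment $\sigma*\tau$ rejects $i$. Then $\neg\exists\bar y\bigwedge\tau$ belongs to $\pi(i,\sigma,V)$. But $\bigwedge\tau$ is true under $h$, a contradiction.

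*(b) implies (c).* Enumerate the attached signals as
$$\pi_n=Y_n\cup\{\neg\rho\mid\rho\in\Delta_n\},$$
with $\pi_n$ attached to $i_n$. If $T_j$ is a rival of $T_{i_n}$, then $T_j\cup\pi_n$ is inconsistent. By compactness:

**(25)** $T_j$ has a prediction $\bigwedge Y_n\to\rho_1\vee\dots\vee\rho_m$ with all $\rho_l\in\Delta_n$.

Let $f_n(j)$ be the position of one such prediction in the list for $T_j$. For all other $j$, let $f_n(j)=0$. Define
$$f(j)=j+\max_{n\le j}f_n(j).$$

Let $e$ be an environment for $\mathcal S\models T_i$ and $h$, and let $r$ be the record of $(i,e)$. Choose $n$ with $i_n=i$ such that $\pi_n$ is true under $h$. Choose $t$ with $Y_n\subseteq content(e[t])$.

No member of $\Delta_n$ is ever witnessed in $e$. So from stage $t$ on, the predictions (25) are outstanding for all rivals simultaneously. Before stage $t$, no score exceeds $t$. Therefore
$$r(j)\le\max\{t,f_n(j)\}\quad\text{for all }j.$$
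Thus $r$ takes finite values, and $r(j)\le f(j)$ for $j\ge\max\{n,t\}$. So $f$ is adequate.

*Adequate penalties succeed.* Let $g$ be adequate, and let $e$ be an environment for $\mathcal S\in P\in\mathbf P$. Choose $i$ with $\mathcal S\models T_i$, and let $r$ be the record of $(i,e)$. There is a constant $b$ with $r(j)-g(j)\le b$ for all $j$. By Lemma (5), $c(T_i,e[k])\to\infty$. Hence:

**(26)** For cofinitely many $k$, every rival $T_j$ satisfies
$$c(T_j,e[k])-g(j)\le b<c(T_i,e[k])-g(i).$$

At such stages with $k\ge i$, the hypothesis chosen by $\Psi_g$ is not a rival of $T_i$. Its models therefore form a nonempty subclass of $P$.

If $f$ is adequate then so is every $g\ge^*f$. This gives (d) from (c), and (d) plainly implies (a).

For the corollary, the records of a finite presentation are eventually zero. So the zero penalty is adequate iff some penalty is, iff all records take finite values. By Lemma (5), this is the stated condition. ■

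### 6.3. Proof of Theorem (12)

Write the cells as $MOD(T_j)$, without repetition.

Suppose each cell is axiomatized over $T$ by tests, and let $\mathcal S\models T_i$ with $i\ne j$. Then $\mathcal S$ falsifies some test $\theta$ implied by $T_j$. By Corollary (11), $\mathcal S$ disobeys a prediction of $T\cup\{\theta\}$, hence one of $T_j$. By (11) again, $\mathbf P$ is pairwise solvable.

For the converse we use two topological facts [5, §6.1].

- A compact connected Hausdorff space cannot be partitioned into countably many nonempty closed sets, except trivially (Sierpiński).
- In a compact Hausdorff space, two closed sets are separated by a clopen set if no connected component meets both.

Let $\Omega$ be the Stone space of complete extensions of $T$. Write $p\preceq q$ if every universally closed prediction in $q$ belongs to $p$. This relation is reflexive, and it is closed in $\Omega^2$ because any failure is witnessed by one sentence. By pairwise solvability and (11), $p\preceq q$ implies that $p$ and $q$ extend the same $T_j$.

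Let $\chi_p\in[0,1]^{\mathcal L_{sen}}$ be the characteristic function of $p$ on the set $\mathcal L_{sen}$ of sentences. Join related theories by line segments:
$$K=\{(1-t)\chi_p+t\chi_q\mid p\preceq q,\ 0\le t\le1\}.$$
Let $K_j$ be the part contributed by extensions of $T_j$. These sets are continuous images of compact sets, so they are compact, and the $K_j$ cover $K$. They are disjoint: for $i\neq j$ some sentence is implied by $T_i$ and refuted by $T_j$, and that coordinate is $1$ on $K_i$ and $0$ on $K_j$.

By Sierpiński's theorem, each component of $K$ lies in one $K_j$. Fix $i\ne j$, and choose a clopen subset of $K$ that includes $K_i$ and misses $K_j$. Its preimage under $p\mapsto\chi_p$ is clopen in $\Omega$, so it is defined by a sentence $\theta=\theta_{ij}$. Then $T_i\models\theta$ and $T_j\models\neg\theta$. Since segments are connected:

**(27)** If $p\preceq q$, then $p$ and $q$ agree on $\theta$.

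We claim that $\theta$ is a test. Suppose that a model of $T\cup\{\neg\theta\}$, with complete theory $p$, obeys all predictions of $T\cup\{\theta\}$. A finite disjunction of universally closed predictions is equivalent to a single one: make their variables disjoint, conjoin the antecedents and disjoin the consequents. It follows by compactness that
$$T\cup\{\theta\}\cup\{\neg\delta\mid\delta\text{ is a universally closed prediction not in }p\}$$
is consistent. Any completion $q$ of this set has $p\preceq q$, contradicting (27). The same argument applies with $\theta$ and $\neg\theta$ exchanged. So $\theta$ is a test by (11).

Finally, $MOD(T_i)=MOD(T\cup\{\theta_{ij}\mid j\ne i\})$, because the cells cover $MOD(T)$. ■

### 6.4. Proof of Example (13)

Use a binary predicate $R$ and unary predicates $D_1,D_2,\dots$. Read the $D_n$ as binary digits, so that each individual has a value in $[0,1]$. Call $x$ *single* if $\neg\exists y\,Rxy$. Let $T$ say:

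- $R$ is symmetric and irreflexive, and relates each individual to at most one other;
- for any two finite strings of digits, infinitely many $R$-pairs have expansions beginning with those strings;
- some individual is single;
- for each $n$, the $n$-digit truncations of any two single individuals differ by at most $2^{-n}$.

The last clause holds iff all single individuals have the same value, which we call $val(\mathcal S)$. Every value in $[0,1]$ occurs. Also, $val$ is a continuous function of the complete theory, since a sentence giving $n$ digits of a single individual fixes it within $2^{-n}$.

Partition $MOD(T)$ according to whether $val=0$. The first cell is elementary. The second is the union over $n$ of the elementary classes in which some single individual satisfies $D_n$. Attach to these hypotheses, respectively, the signals
$$\{\neg\exists y\,Rvy\}\cup\{\neg D_nv\mid n\ge1\}\qquad\text{and}\qquad\{D_nv,\ \neg\exists y\,Rvy\},$$
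for all variables $v$. Theorem (10) shows that the problem is solvable.

Now let $val(\mathcal S)=val(\mathcal U)$. The disjoint union $\mathcal S\sqcup\mathcal U$ is a model of $T$. Any report with parameters in $\mathcal S$ that is true in the union is true in $\mathcal S$. Indeed, the report mentions finitely many digits, so its witnesses in $\mathcal U$ can be replaced by members of unused $R$-pairs of $\mathcal S$, preserving those digits and the pairing among the witnesses. Hence $\mathcal S$ obeys every prediction that the union obeys. So does $\mathcal U$, by symmetry.

By (11), a test $\theta$ would have the same truth value in all three structures. The values of the models of $T\cup\{\theta\}$ and of $T\cup\{\neg\theta\}$ would then split $[0,1]$ into two disjoint nonempty compact sets, which is impossible. ■

### 6.5. Proof of Theorem (15) and Example (16)

By compactness, a set of observational sentences is consistent with $T_j$ iff it is consistent with $T_j'$. The same holds for a signal, since the existential closures of its finite conjunctions are observational.

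*(a) implies (b).* Take signals for the solvable variant from Theorem (10). By the preceding remark, they satisfy (9)b for $\mathbf P$. Let $p$ be a completion of $T_i$. Some model of $T_i'$ satisfies exactly the observational sentences in $p$. It satisfies a signal attached to $i$, and that signal is therefore consistent with $p$.

*(b) implies (c).* For each signal $\{\varphi_0(\bar x),\varphi_1(\bar x),\dots\}$ attached to $i$, take fresh constants $\bar d$ and the axioms
$$\exists\bar x\bigwedge_{l\le n}\varphi_l(\bar x)\ \to\ \bigwedge_{l\le n}\varphi_l(\bar d)\qquad(n\in N).$$
Add all these axioms to $T_i$ to obtain $T'_i$.

Any model of $T_i$ can be expanded to satisfy any finite number of them. For each signal, let $\bar d$ satisfy the longest of the conjunctions involved that is satisfiable there, if any is. So $T_i'$ is conservative over $T_i$.

In a model of $T'_i$, condition (b) provides a signal for which all the antecedents hold. Its constants then satisfy the whole signal. With (9)b, this shows that rivals remain incompatible, and that the substitution instances of the signals meet Definition (9). So the variant is solvable by Theorem (10).

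That (c) implies (a) is trivial. For the last assertion, $T_j$ and $T'_j$ have the same predictions. The condition in Corollary (11) says that certain sets of observational sentences are inconsistent with certain hypotheses. By the opening remark, it holds for a variant iff it holds for $\mathbf P$. ■

For the example, let $\lambda_n(x)$ say that $x,sx,\dots,s^{n-1}x$ are distinct. The hypotheses are
$$T_0=\{\exists x\lambda_n\mid n\ge1\},\qquad T_n=\{\exists x\lambda_n,\ \neg\exists x\lambda_{n+1}\}\quad(n\ge1).$$
A disjoint union of cycles of all finite lengths is a model of $T_0$. Signals consist of universal formulas. So any signal satisfied in this model is satisfied in the finite substructure generated by its parameters and $d$. That substructure is a model of a rival. By Theorem (10), the problem is unsolvable.

Now add the axioms $\exists x\lambda_n\to\lambda_n(d)$ for all $n$. As above, they yield no new observational consequences. In every model of the enlarged $T_0$, some individual has an infinite orbit. Attach to it the signals $\{s^lv\ne s^mv\mid l<m\}$. To the enlarged $T_n$ attach the signals consisting of the conjuncts of $\lambda_n(v)$ together with $\neg\exists x\lambda_{n+1}$. Theorem (10) gives solvability. ■

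### 6.6. Proof of Theorem (18)

Scores are computable uniformly in $j$ and $\sigma$, so $\Psi_g$ is computable from $g$. With Theorem (10), this proves one direction.

For the other, let $\psi$ underlie a $Z$-computable scientist that solves the problem. Repeat Section 6.2, now saying that $\gamma$ rejects $i$ if $\psi(\gamma)$ is defined and indexes a set inconsistent with $T_i$. Since the cell of $T_i$ is exactly $MOD(T_i)$, property (24) still holds. Rejection is now *r.e.* in $Z$.

Enumerate the signals by listing all choices of $i$, $\sigma$, $V$ and a substitution. Then $i_n$ and $Y_n$ are computable from $n$, and $\Delta_n$ is uniformly *r.e.* in $Z$.

We cannot tell which of these signals come from locking pairs, but we do not need to. Condition (9)b was proved for all of them. So for every $n$ and every index $j\neq i_n$, the search for a prediction as in (25) terminates. Let $f_n(j)$ be the position of the first one found. The adequate penalty $f$ of Section 6.2 is then total and $Z$-computable. ■

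We also justify the remark before Theorem (19). A function is a record iff there exist $i$, a countable model of $T_i$, a full assignment and an environment that yield it. Scores are computable, so this is a $\Sigma^1_1$ condition. An unsolvable problem has no solving oracles, and corresponds to $A=N^N$.

### 6.7. Proof of Theorem (19)

For $a\in A$ put
$$a^+(k)=k+a(0)+\dots+a(k).$$
Then $a^+$ is strictly increasing and $a\le a^+$. If $g$ is an eventual bound for $A$, then $2k+g(0)+\dots+g(k)$ is one for $A^+=\{a^+\mid a\in A\}$. So the same oracles compute eventual bounds for $A$ and for $A^+$.

The ranges of the members of $A^+$ form a $\Sigma^1_1$ class. Choose a sentence $\varphi$ such that $B\subseteq N$ is in this class iff $\varphi$ holds in the standard model with $X=B$ and some interpretation of $H$. If $A$ is arithmetical, $\varphi$ need not mention $H$.

Let $\alpha$ be the conjunction of the finitely many axioms for the nonnegative part of a discretely ordered ring, with successor defined as usual. In its models the numerals $\bar n$ name an initial segment isomorphic to the standard model. The cells of $\mathbf P_A$ are defined by
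$$\theta_\infty=\alpha\wedge\varphi\wedge\forall x\exists y(x<y\wedge Xy)$$
and, for each finite $q\subseteq N$,
$$\theta_q=\alpha\wedge\forall x\Big(Xx\leftrightarrow\bigvee_{n\in q}x=\bar n\Big).$$
These sentences are consistent and pairwise incompatible.

*From a bound to a scientist.* Let $g$ be a $Z$-computable eventual bound for $A^+$. List the following sets of universal formulas, each with an associated answer.

1. For each finite $q$, the set containing just the second conjunct of $\theta_q$, with answer $\theta_q$.
2. For each variable $v$, the set $\{Xv\}\cup\{v\ne\bar n\mid n\in N\}$, with answer $\theta_\infty$.
3. For each $m$, the set saying, for every $k$, that $X\bar n$ holds for at least $k+1$ numbers $n\le g(k)+m$, with answer $\theta_\infty$.

Among the structures of the problem, each set is satisfiable only in the cell of its answer. Every such structure satisfies one of the sets under any full assignment. For models of $\theta_q$ this is clear. A nonstandard model of $\theta_\infty$ has a nonstandard element in $X$, so it satisfies a set of the second kind. A standard one has $X=range(a^+)$ for some $a\in A$, so it satisfies a set of the third kind.

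None of the sets mentions $H$. So a false one is contradicted by finitely many data, and the contradiction can be found using $Z$. At stage $k$, discard the sets refuted from the data by a proof with code at most $k$, and give the answer of the first remaining set. This $Z$-computable scientist solves $\mathbf P_A$.

*From a scientist to a bound.* For $B\subseteq N$, let $e_B$ be an environment for the standard model with $X=B$ and the assignment $v_n\mapsto n$. It does not depend on $H$. By going through **Obs** in a fixed order and inserting pauses, we arrange that $e_B[n]$ is computed from $n$ and $B\cap[0,n)$.

Let $\psi$ underlie a $Z$-computable solution. Say that $B$ *looks finite at $n$* if $\psi(e_B[n])$ is defined and indexes a set inconsistent with $\theta_\infty$. A finite set $q$ looks finite at cofinitely many $n$. Using $Z$, we can therefore find a number $n(q)$, greater than every member of $q$, at which it does.

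Let $B=range(a^+)$ with $a\in A$. Then $B$ looks finite at only finitely many $n$. Put $q_k=\{a^+(0),\dots,a^+(k)\}$. If $a^+(k+1)\ge n(q_k)$, then $B$ and $q_k$ agree below $n(q_k)$, so $B$ looks finite at $n(q_k)$. Since $n(q_k)>k$, this happens for only finitely many $k$. Hence for some $k_0$:

**(28)** $a^+(k+1)<n(q_k)$ for all $k\ge k_0$.

Let $M(m)$ be the largest of $m+1$ and the numbers $n(q)$ with $q\subseteq[0,m]$. This function is $Z$-computable and nondecreasing. By (28), $a^+(k+1)\le M(a^+(k))$ for $k\ge k_0$. Writing $M^k$ for the $k$th iterate, we get
$$a^+(k)\le M^{k-k_0}(a^+(k_0))\le M^k(k)$$
for all large $k$. So $k\mapsto M^k(k)$ is a $Z$-computable eventual bound for $A^+$. ■

### 6.8. Proof of Fact (20)

For convenience we recall the standard argument. Its tools are $\Pi^1_1$ uniformization on numbers, $\Sigma^1_1$ separation, and the Baire category theorem for the topology generated by the $\Sigma^1_1$ sets [9, 13].

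Let $I$ be the usual $\Pi^1_1$ set of codes for the hyperarithmetic functions $d_n$. The relation "$n\in I$ and $a\le d_n$ pointwise" is $\Pi^1_1$. So is the set $B$ of all $a$ that bear this relation to some $n$.

Let $g$ be an eventual bound for the $\Sigma^1_1$ set $A$, and suppose that $A-B$ is nonempty. It is a $\Sigma^1_1$ set covered by the closed sets $\{a\mid a\le g+m\}$. By Baire category, one of these includes a nonempty $\Sigma^1_1$ set $A'\subseteq A-B$. The relation "$a(k)\le l$ for all $a\in A'$" is $\Pi^1_1$, and every $k$ bears it to some $l$. Uniformization gives a hyperarithmetic pointwise bound for $A'$. Then $A'\subseteq B$, a contradiction.

So $A\subseteq B$. Uniformize the first relation to choose a code for each $a\in A$. The chosen codes form a $\Sigma^1_1$ subset of $I$, which by separation lies in a hyperarithmetic $I_0\subseteq I$. The function $k\mapsto\max\{d_n(k)\mid n\in I_0,\ n\le k\}$, with $\max\emptyset=0$, is the required bound. ■

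### 6.9. Proof of Corollaries (21) and (22)

For (21)a, apply Fact (20) to the set of records. Part (21)b follows from Theorem (18), since a function eventually above an adequate penalty is adequate.

For (21)c, let $F$ be an eventual bound for the countably many hyperarithmetic functions. With $W_n$ the $n$th *r.e.* set of sentences, put
$$C(n,\sigma)=c(W_n,\sigma)-F(n).$$
Given a solvable effective problem, take a hyperarithmetic adequate penalty $f$. The indices $n_j$ are distinct, and the function that sends $n_j$ to $f(j)$ and other numbers to $0$ is hyperarithmetic. So $F(n_j)\ge f(j)$ with finitely many exceptions. Thus $j\mapsto F(n_j)$ is adequate, and (26) is the desired inequality.

One direction of (22)a is (21)a. For the other, recall that every hyperarithmetic set is computable from the unique infinite path $a$ of some recursive tree on $N$ [16, Ch. II]. The set $\{a\}$ is arithmetical, and $\mathbf P_{\{a\}}$ is solvable. An oracle that solves it computes an eventual bound for $\{a\}$, hence a pointwise bound. The bound cuts the tree down to a finitely branching tree with the same unique path, and König's lemma then lets the oracle compute $a$. The claim about $C$ follows, because maximizing $C(n_j,\sigma)$ over $j\le length(\sigma)$ is $C$-computable.

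For (22)b, being an index of an effective problem is an arithmetical condition. By (21)a and its proof, solvability is equivalent to the existence of a hyperarithmetic adequate penalty. Adequacy is $\Pi^1_1$, and $\Pi^1_1$ is closed under existential quantification over hyperarithmetic functions [13].

For hardness, given a recursive tree, let $A$ consist of the zero function and all functions whose values at even arguments form a path through the tree. The values at odd arguments are unconstrained, so $A$ has an eventual bound iff the tree has no infinite path. By (10) and (19), this holds iff $\mathbf P_A$ is solvable. The passage from the tree to $\mathbf P_A$ is effective.

For (22)c, let $A$ be the arithmetical set of total computable functions. By Martin's theorem [10], an oracle computes an eventual bound for $A$ iff it is high. ■

### 6.10. Proof of Proposition (23)

Take a recursive tree whose unique path $a$ computes $E$. Apply the operation $^+$ of Section 6.7 to its nodes and take ranges. This gives a recursive family $U$ of finite sets, closed under initial segments. The only infinite set with all its finite initial segments in $U$ is $range(a^+)$.

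Partition $MOD(\alpha)$ into the cells $MOD(\theta_q)$ for $q\in U$ and the remainder, axiomatized by
$$T_\infty=\{\alpha\}\cup\{\neg\theta_q\mid q\in U\}.$$
This problem is effective.

To solve it, adapt the list in Section 6.7. Keep the sets of the first kind for $q\in U$. Keep those of the second and third kinds, with $g=a^+$ and answer $T_\infty$. For each nonempty finite $q\notin U$, add the finite set of basic sentences saying that $X$ agrees with $q$ up to $\max q$, also with answer $T_\infty$.

Each added set contradicts every $\theta_{q'}$ with $q'\in U$, because $U$ is closed under initial segments. In a model of $T_\infty$, either $X$ has a nonstandard element, or it equals $range(a^+)$, or it has a finite initial segment outside $U$. So the list covers every case, and the scientist of Section 6.7 succeeds.

Now let $Z$ solve the problem. Repeat the second half of Section 6.7, with $T_\infty$ in place of $\theta_\infty$ and with $q$ restricted to $U$. Every $q_k$ lies in $U$, so $Z$ computes an eventual bound for $\{a\}$. As in Section 6.9, it computes $a$, and hence $E$. ■
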